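# The Total Amount of Selfish Route Swapping Is at Most Linear in Demand on a Fixed Network with Arbitrary Nondecreasing Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper bounds the rerouting that can occur when travelers only move to cheaper routes, in any order and at any rates. Each link cost is assumed to be a nondecreasing function of that link's own flow. It is proved that there is a constant $K$, depending only on the number of links, such that i) $n$ unit-weight atomic travelers make at most $Kn$ improving moves; ii) for continuous costs and nonatomic demand $Q$, the total swapped flow in continuous time is at most $KQ$, so the route flows converge; iii) each unit of mistaken swapping or of demand change adds at most $K$ units to the underlying bound; and iv) for Lipschitz costs and a sufficiently small reaction sensitivity, the total swapped flow is also finite in discrete time, even with boundedly delayed information. The constant $K$ must grow at least exponentially with the number of links, and the proof gives no explicit value for it.

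## 1 Introduction

Day-to-day traffic assignment asks how a network reaches user equilibrium (UE). The proportional-switch adjustment process (PAP) of Smith (1984) and the nonlinear pairwise swapping dynamics (NPSD) of Zhang et al. (2015) rest on one behavioral rule: traffic moves only from a route to a cheaper one. Zhang et al. studied stability through the potential of Beckmann et al. (1956), within the framework of rational behavior adjustment processes (RBAP; Yang and Zhang 2009). A decreasing potential can show that traffic approaches the set of equilibria. It does not show that the route flows settle, or that the accumulated rerouting is finite.

Earlier bounds on the amount of rerouting fall into two classes. For $n$ atomic travelers on $m$ links, every sequence of improving moves is finite (Rosenthal 1973). Counting load vectors bounds its length by $(n+1)^m$ (see, e.g., Giannakopoulos 2023), and exponential length occurs when the network grows (Fabrikant et al. 2004). Bounds quadratic in $n$ are known for parallel links (Ieong et al. 2005) and for best responses in matroid games (Ackermann et al. 2008). Fotakis (2010) obtained a linear bound for best responses on symmetric extension-parallel networks.

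For divisible quantities, the closest published result known to us is that of Güntürk and Thao (2019). It shows that relaxed orthogonal projections onto finitely many subspaces of a Euclidean space, taken in any order, trace a path of finite length. This corresponds to a quadratic potential, and the bound depends on the angles between the subspaces. For general smooth convex potentials, descent along just two directions can fail to converge (Bolte and Pauwels 2020).

This paper shows that the behavioral rule alone bounds the total rerouting by a constant multiple of the demand, on every network and for all separable nondecreasing costs. The constant is independent of the cost functions and of the revision protocol.

Section 2 recalls PAP and NPSD. Section 3 states the main theorem and derives its consequences, and Section 4 proves it. Section 5 gives examples, and Section 6 concludes.

## 2 PAP and NPSD

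The network has $m$ links, total demand $Q$, and at most $M$ routes per OD-pair. A route is a set of links. Route $k$ carries flow $f_k\ge0$, link $a$ carries $v_a=\sum_{k\ni a}f_k$, and the route cost is $C_k=\sum_{a\in k}c_a(v_a)$. The traffic evolution equation is

$$\dot f_k=\sum_p f_p\rho_{pk}-f_k\sum_p\rho_{kp},\tag{1}$$

where $p$ runs over the routes of the same OD-pair. In discrete time, $\dot f_k$ is replaced by the daily increment. The protocols of PAP and NPSD are

$$\rho_{kp}=\kappa(C_k-C_p)_+\qquad\text{and}\qquad\rho_{kp}=\frac{1-\exp(-\theta(C_k-C_p)_+)}{\max(1,|R_k|)},$$

where $R_k$ is the set of routes cheaper than $k$. Both satisfy

$$\rho_{kp}\ge0,\qquad \rho_{kp}=0\ \text{ unless }C_k>C_p.\tag{2}$$

**Definition 1** (responsiveness). A protocol is responsive if, for each $\varepsilon>0$, it is bounded away from zero whenever $C_k-C_p\ge\varepsilon$.

Both protocols are responsive. The NPSD protocol is discontinuous, so we allow any locally integrable function of time as $\rho_{kp}$. This includes Filippov solutions of NPSD, which are also responsive.

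## 3 Finite swapping property

**Definition 2** (walk). Let $c_a:\mathbb Z\to\mathbb R$ be nondecreasing for $a=1,\dots,m$. A walk is a finite sequence in $\mathbb Z^m$ with steps in $\{0,\pm1\}^m$. The step from $v$ to $v+d$ is improving if

$$\sum_{a:\,d_a=1}c_a(v_a+1)<\sum_{a:\,d_a=-1}c_a(v_a).$$

**Theorem 1.** For every $m$ there is $K=K(m)$ such that, for all nondecreasing costs, a walk from $v$ to $v'$ with $S^+$ improving steps and $S^-$ other steps satisfies

$$S^+\le K\,(S^-+\|v'-v\|_\infty).$$

The proof is given in Section 4.

**Corollary 1.** In an unweighted congestion game with $n$ players, $m$ resources and nondecreasing costs, every sequence of strictly improving unilateral moves has length at most $K(m)\,n$.

**Proof.** Extend the costs to $\mathbb Z$ by constants. The load vectors form an improving walk in $[0,n]^m$. □

For nonatomic traffic, consider any absolutely continuous evolution on $[0,T]$ of the form

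$$\dot f_k=\sum_p(s_{pk}-s_{kp})+e_k,$$

with integrable swap rates $s_{kp}\ge0$ and integrable demand changes $e_k$. Let $S^+$ be the total flow swapped from a route $k$ to a route $p$ while $C_k>C_p$. Let $S^-$ be the remaining swapped flow, and let $X=\int_0^T\sum_k|e_k|\,dt$.

**Theorem 2.** If the link costs are continuous and nondecreasing, then

$$S^+\le K(m)\,\big(S^-+X+\|v(T)-v(0)\|_\infty\big).$$

**Proof.** Fix $\eta>0$. Split each $s_{kp}$ according to whether $C_k-C_p\ge\eta$, and split each $e_k$ by sign. Whenever the accumulated volume of one of these parts first reaches a multiple of $h$, take the corresponding step in $\mathbb Z^m$.

After scaling by $h$ and translating by $v(0)$, this walk stays within $O(h)$ of $v(t)$. Give it the costs $i\mapsto c_a(v_a(0)+ih)$, with $c_a$ extended by a constant to negative flows. By uniform continuity, the steps coming from swaps with $C_k-C_p\ge\eta$ are improving when $h$ is small. Apply Theorem 1, let $h\to0$, and then let $\eta\to0$. □

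**Theorem 3.** Let the costs be continuous and nondecreasing, and let $f$ solve Eq. (1) under Eq. (2). Then

1. the total swapped flow is at most $KQ$, and $f(t)$ converges;
2. if the protocol is responsive, the limit is a UE;
3. if the costs are strictly increasing, the total swapped flow is at most $K\|v(0)-v^*\|_\infty$, where $v^*$ is the UE link flow.

**Proof.** The first claim follows from Theorem 2, since the $\ell^1$-length of $f$ is at most twice the swapped flow. If the limit had $f_k>0$ and $C_k>C_p$, a responsive protocol would swap an infinite amount from $k$ to $p$. This proves the second claim.

For the third, stop at any time and continue with a solution of PAP, which exists by Peano's theorem. The link flows of the combined process converge to $v^*$, so Theorem 2 gives the bound. □

**Theorem 4.** Let the costs be nondecreasing and $L$-Lipschitz on $[0,Q]$. Consider the discrete-time Eq. (1) with $\sum_p\rho_{kp}\le1$ and $0\le\rho_{kp}\le\theta(C_k-C_p)_+$, where each cost difference may be up to $\tau$ days old. If

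$$\beta:=\theta mLMQ(\tau+1)\le\frac1{2K+2},$$

then the total swapped flow is at most $2KQ$, and the route flows converge. If the protocol is responsive to the cost differences it uses, the limit is a UE.

**Proof.** Interpolate each day linearly. Let $\sigma_t$ be the flow swapped on days $t-\tau,\dots,t$. If a swap fails to improve at some instant of day $t$, its perceived gain is at most $mL\sigma_t$. Such swaps have volume at most $\theta mLMQ\sigma_t$ on that day.

Over any finite horizon starting at day $0$, the total swapped flow $S$ therefore satisfies $S^-\le\beta S$. Theorem 2 gives $S\le(K+1)\beta S+KQ$. The remaining claims follow as in Theorem 3. □

## 4 Proof of Theorem 1

The proof is an induction on the number of links with nonconstant cost. A hypothetical counterexample is divided into time intervals that locally look like simpler instances. We show that the net movement over each interval is improving, and that these movements cannot cancel.

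The intervals may have unboundedly many length scales, so we work in an $\aleph_1$-saturated nonstandard extension. We use transfer, overspill, underspill and Loeb measure (Albeverio et al. 1986). In particular, Loeb measurable sets can be approximated from both sides by internal sets. A bounded measurable function equals, almost everywhere (a.e.), the standard part of an internal function.

In this section, $p=O(q)$ means $|p|\le Cq$ for a standard $C$. Both $p=o(q)$ and $p\ll q$ mean that $p/q$ is infinitesimal. The standard part is denoted by $\operatorname{st}$.

### 4.1 Windows and shadows

Let $j$ of the $m$ coordinates be *variable*, with nondecreasing costs, and let the others have constant costs. Let $F$ be the subspace where all variable entries vanish. Extend each cost to be constant on the intervals $(i,i+1]$, and interpolate walks linearly with one step per unit of time. The *gain* is

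$$\gamma(t)=-\langle c(v(t)),\dot v(t)\rangle .$$

Walks and costs are internal, while $j$ and $m$ are standard.

A point $z'$ is *ahead of* $z$ along $u$ if $(z'_a-z_a)u_a\ge0$ for every variable $a$. A vector $g$ is *conformal* to $u$ if $g_au_a>0$ for every variable $a$ with $g_a\ne0$. When both hold,

$$\langle c(z),g\rangle\le\langle c(z'),g\rangle.\tag{3}$$

A *window* is an internal time interval $J=[t,t']$, with its Loeb probability measure. Its *box* is the smallest coordinate box containing $v(J)$. Its *velocity* is $u(J)=\operatorname{st}\big((v(t')-v(t))/(t'-t)\big)$.

The *shadow* at time $t$ and scale $r$ is the standard Lipschitz curve

$$x(s)=\operatorname{st}\big((v(t+rs)-v(t))/r\big).$$

It carries the costs $z\mapsto c_a(v_a(t)+rz)$, $z\in\mathbb R$, again written $c_a$. The shadow of $J$ has $r=|J|$ and $s\in[0,1]$. If it is linear, $J$ is *straight*.

Suppose that $x$ is differentiable at $s$. Overspill gives a straight window of length $o(r)$, centered at $t+rs$, with velocity $\dot x(s)$. It can be chosen so that a given internal null set of the larger window remains null in it, and so that $v(t+rs)-v(t)-rx(s)$ is negligible relative to its length. We call it a *micro-window* at $s$.

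To *unfold* a coordinate is to cut its axis into finitely many intervals and replace the coordinate by its projections onto them. Each new coordinate inherits the cost on its interval, and gains are unchanged a.e. To *freeze* a coordinate is to replace its cost by a constant.

We prove the following two statements together, by induction on $j$ and for all $m$.

**Proposition 1** (improvement). If $\gamma\ge0$ a.e. on a straight window with velocity $u$, then $\langle c(v(t)),u\rangle\le0$ at some time of the window.

**Proposition 2** (neutrality). There is a standard finite set $G_0\subset F$, depending only on $j,m$, with the following property. If $\lambda>0$ and $|\gamma|\le\lambda$ a.e. on a straight window with velocity $u$, then

(a) $\langle c(v(t)),u\rangle=O(\lambda)$ at some time of the window;

(b) if $u\in F$, then $u\in U(\lambda):=\operatorname{span}\{g\in G_0:|\langle c,g\rangle|\le\lambda\}$.

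We always put $F\cap\{0,\pm1\}^m$ into $G_0$. Both propositions hold for $j=0$, since $u$ is a convex combination of the step directions used on non-null sets of times. They also hold for windows of limited length, where $\dot v=u$ a.e.

**Proof of Theorem 1 from Proposition 1.** A walk can be closed by $\|v'-v\|_\infty$ further steps, so it suffices to treat closed walks. If no $K$ exists, some internal closed walk has only an infinitesimal fraction of non-improving steps.

Repeat this walk an unlimited number of times. Add a coordinate that increases by one at every step, with constant cost equal to the least positive gain. The new walk is straight and has $\gamma\ge0$ a.e. Its velocity is the unit vector of the new coordinate, whose cost is positive. This contradicts Proposition 1. □

From now on $j\ge1$, and both propositions are assumed for fewer variable coordinates.

We repeatedly use the following observation. Take a subspace spanned by vectors from a given finite set on which $|\langle b,\cdot\rangle|\le C\lambda$, and intersect it with a coordinate subspace. The intersection has a basis on which $|\langle b,\cdot\rangle|\le\lambda$, drawn from another finite set independent of $b$ and $\lambda$. Indeed, only finitely many subspaces occur, and their bases can be rescaled.

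**Lemma 1** (freezing). Consider a straight window with velocity $u$.

(a) Let $\mu>0$. Suppose that $\gamma\ge0$ a.e., that $\langle c(v(t)),u\rangle\ge-o(\mu)$ throughout, and that some variable cost oscillates by $O(\mu)$ on the window. Then $\gamma\le\lambda$ a.e. for some positive $\lambda\ll\mu$.

(b) There is a standard finite set $G_1$, depending only on $j,m$, with the following property. Suppose that $u\notin F$ and $|\gamma|\le\lambda$ a.e. Suppose also that $|c_a(v_a(t))-b_a|\le\lambda$ throughout whenever $u_a\ne0$. Then $u$ is spanned by vectors $g\in G_1$ with $\operatorname{supp}g\subset\operatorname{supp}u$ and $|\langle b,g\rangle|\le\lambda$.

**Proof.** (a) Fix standard $\varepsilon,\delta>0$. Unfold the given coordinate at integers into finitely many pieces, and freeze each with error at most $\varepsilon\mu$. Add a coordinate of cost $-\varepsilon\mu$ that counts all steps. Add another of cost $\delta\mu$ that counts the steps with $\gamma\ge\delta\mu$. The new gains are nonnegative a.e.

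Proposition 1, applied on micro-windows, shows that the shadow of the last counter has derivative at most $2\varepsilon/\delta$ a.e. Since $\varepsilon$ is arbitrary, $\{\gamma\ge\delta\mu\}$ is null. Overspill in $\delta$ gives $\lambda$.

(b) Freeze the coordinates in $\operatorname{supp}u$ at $b$. Apply Proposition 2(b) and the observation above. □

### 4.2 Three lemmas on curves

In this subsection, a *curve* is a standard Lipschitz map with nondecreasing costs $c_a:\mathbb R\to{}^*\mathbb R$. A coordinate of a curve has derivative zero a.e. on the preimage of any countable set.

**Lemma 2** (neutral curves meet few cells). For every finite $G\subset\mathbb R^m$ there is $N$ with the following property. Let $x$ be a curve on a compact interval, and let $\lambda>0$. Assume:

* The range of each variable coordinate is divided, up to a countable set, into open intervals (*cells*) that accumulate at only finitely many points.
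* Its cost is constant on each cell, and distinct cells of that coordinate differ in cost by at least $\lambda$.
* At a.e. time with $\dot x\notin F$, the vector $\dot x$ is spanned by vectors $g\in G$ with $\operatorname{supp}g\subset\operatorname{supp}\dot x$ and $|\langle c(x),g\rangle|\le\lambda$.

Then there are at most $N$ cells.

**Proof.** *Finitely many cells.* The hypotheses involve finitely many inequalities on the costs, so we may take the costs and $\lambda$ real. If there were no bound, transfer would give an internal example with an unlimited number of cells.

Number the cells of each coordinate in order. The *pattern* of a pair of times is $\pi\in\{0,\pm1\}^j$, where $\pi_a$ is the sign of the difference of cell numbers if that difference is unlimited, and is $0$ otherwise. Among the internal time intervals containing a pair with nonzero pattern, choose $I$ with the fewest patterns.

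Every subinterval on which some cell number varies by an unlimited amount contains all the patterns of $I$. By underspill, there is a standard $k$ such that every subinterval with variation at least $k$ has the following property. For each pattern $\pi$ of $I$, it contains two times whose displacement $w$ satisfies $\pi_aw_a>0$ whenever $\pi_a\ne0$.

Take a coordinate whose cell number has unlimited variation on $I$. For each of its cells met there, choose a subinterval meeting that cell, with largest variation between $k$ and $k+2$. Unfold each subinterval into its cells. Record how many cells each coordinate has, and which unfolded copies of vectors in $G$ have cost at most $\lambda$ in absolute value. Only finitely many records are possible.

By the pigeonhole principle and the Erdős–Szekeres theorem, there is a sequence of these subintervals, of unlimited length and with a common record, along which the lowest cell number of each coordinate is constant or strictly monotone. It can be taken strictly monotone in the chosen coordinate.

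Let $\pi\ne0$ be the pattern between its first and last members, and let $\Delta$ be the difference of their unfolded cost vectors. On coordinates with $\pi_a\ne0$, the entries of $\Delta$ have sign $\pi_a$ and size $\gg\lambda$. All other entries vanish.

In the first member, take a displacement $w$ as above. Unfold it, and let $w'\ne0$ be its part on the support of $\Delta$. The signs agree, so $\langle\Delta,w'\rangle\gg\lambda|w'|$. But $w'$ is spanned by the corresponding parts of the recorded vectors, on which $|\langle\Delta,\cdot\rangle|\le2\lambda$. Hence $\langle\Delta,w'\rangle=O(\lambda|w'|)$, a contradiction.

*General case.* Let $Z$ be the closed set of times near which infinitely many cells are met. Each interval disjoint from $Z$ meets at most $N$ cells.

Suppose $Z\ne\emptyset$. Choose $s\in Z$ with the smallest set $P$ of coordinates located at accumulation points. At all nearby times of $Z$, every coordinate in $P$ is at the same point. On the adjacent intervals outside $Z$, none of them can enter a side where cells accumulate, since it would cross infinitely many. The other coordinates avoid accumulation points near $s$. Thus $s\notin Z$, a contradiction. □

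**Lemma 3** (potential at a given cost scale). Let $y$ be a curve on $[s_0,s_1]$, and let $I_a$ be the interior of the range of $y_a$. Let $\Lambda>0$ and $\hat c_a=\operatorname{st}(c_a/\Lambda)$. Suppose that $\langle c(y),\dot y\rangle\le o(\Lambda)$ a.e., and that each $\hat c_a$ is finite and integrable on the part of $I_a$ near $y_a(s_0)$.

Then $\hat c_a$ is finite and integrable on all of $I_a$, and

$$\Phi(y)=\sum_a\int_{y_a(s_0)}^{y_a}\hat c_a$$

is nonincreasing along the curve. If it is constant, then $\langle\hat c(y),\dot y\rangle=0$ a.e.

**Proof.** Suppose first that the $\hat c_a$ are finite. By monotonicity, $\hat c_a$ can only blow up to $+\infty$ at the upper end of $I_a$ or to $-\infty$ at the lower end. Leaving such an end decreases the integral.

So, as long as $\Phi\circ y$ is finite, its upper right Dini derivative is below $+\infty$ everywhere, and is at most $\langle\hat c(y),\dot y\rangle\le0$ a.e. A continuous function with these two properties is nonincreasing (Saks 1937). Thus $\Phi\circ y$ stays finite, and all claims follow.

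It remains to exclude infinite values. Call the parts of a range above and below $y_a(s_0)$ its two *sides*. For $\Lambda'\ge\Lambda$ and $s'\le s_1$, consider the sides of the ranges over $[s_0,s']$ that have an interior cost $\gg\Lambda'$ in absolute value. Choose $(\Lambda',s')$ so that this set is nonempty and as small as possible.

On one of these sides, say of coordinate $a$, the positions with $|c_a|\gg\Lambda'$ have positive length. Almost every such position $z$ is first reached at a time $s$ at which the assumed inequality holds and $\dot y_a$ points strictly away from $y_a(s_0)$. Fix one, and put $\Lambda''=|c_a(z)|$.

The set of sides for $(\Lambda'',s)$ is strictly smaller, hence empty. So the first part of the proof applies on $[s_0,s]$ at scale $\Lambda''$. That potential is nonnegative and starts at zero, so it stays zero. Hence all costs in the interiors of the ranges over $[s_0,s]$ are $o(\Lambda'')$.

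At time $s$, coordinates moving toward their starting points therefore contribute $o(\Lambda'')$ to $\langle c(y),\dot y\rangle$. Those moving away contribute at least $-O(\Lambda)$. Coordinate $a$ contributes $|\dot y_a|\Lambda''$. This contradicts the assumed inequality. □

**Definition 3** (admissibility). For $\lambda\ge0$, a curve is $\lambda$-admissible if the following hold at a.e. time, for some finite $G\subset\mathbb R^m$.

(A1) $\langle c(x),\dot x\rangle\le O(\lambda)$.

(A2) Let $\Lambda>0$ with $\lambda\ll\Lambda$. Suppose that $\dot x\notin F$, that $\langle c(x),\dot x\rangle=o(\Lambda)$, and that $\operatorname{st}((c_a(z)-c_a(x_a))/\Lambda)\to0$ as $z\to x_a$ whenever $\dot x_a\ne0$. Then $\dot x$ is spanned by vectors $g\in G$ with $\operatorname{supp}g\subset\operatorname{supp}\dot x$ and $\langle c(x),g\rangle=o(\Lambda)$.

Now let $x$ be defined on $[0,\infty)$, with $x(s)/s\to\bar u$. A variable coordinate *drifts* if $\bar u_a\ne0$.

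The *natural unfoldings* of $x$ are defined successively. Start with no cuts, and with the interiors of the ranges of the non-drifting variable coordinates. Suppose that the cost differences within the current intervals have a largest order of magnitude $\Lambda$, and that the standard parts of these differences divided by $\Lambda$ have finitely many jumps. Then cut at those jumps.

**Definition 4** (recurrence). The curve is recurrent if, for each natural unfolding $y$, the closed convex hull of $y([s,\infty))+\mathbb R\bar u$ does not depend on $s$.

Periodic curves are recurrent. On a recurrent curve, a non-drifting variable coordinate has the same closed range on every tail.

**Lemma 4** (recurrent curves are neutral). Let $x$ be recurrent and $\lambda$-admissible, with $\langle c(x(s)),\bar u\rangle\ge0$ for all $s$. Then, at almost all large times,

$$\langle c(x),\dot x\rangle=O(\lambda)\qquad\text{and}\qquad\langle c(x),\bar u\rangle=O(\lambda).$$

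Moreover, finitely many cuts divide the range of each non-drifting variable coordinate into open intervals within which all cost differences are $O(\lambda)$.

**Proof.** We may discard initial time intervals. Begin by keeping only a tail that is ahead of $x(0)$ along $\bar u$. For any two remaining positions $z,z'$ of a drifting coordinate $a$, and all large $s$, monotonicity gives

$$|\bar u_a|\,|c_a(z')-c_a(z)|\le\langle c(x(s)),\bar u\rangle.\tag{4}$$

We proceed in rounds. Each round starts from a natural unfolding $y$.

*Normalizing the costs.* Pass to a tail on which the span $V$ of the displacements of $y$ is smallest. Then $\bar u\in V$, and $\dot y\in V$ a.e. Omit the coordinates that never move.

Let $b$ be the vector of costs at chosen interior points of the ranges. Let $b'$ be its orthogonal projection onto ${}^*V$, and put $\tilde c=c-b+b'$. This does not change pairings with vectors of $V$. Let $\mathcal L$ be the set of values $|\tilde c_a(z)|$ at interior points of the ranges. If all of them are $O(\lambda)$, the lemma is proved. Suppose they are not.

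*There is a largest scale.* Call an endpoint of a range *steep* if no $\Lambda\in\mathcal L$ makes $\operatorname{st}(\tilde c_a/\Lambda)$ finite and integrable near it. Choose a time $s_0$ with the smallest set $P$ of coordinates at steep endpoints.

While these coordinates stay there, Lemma 3 applies to the others, for some $\Lambda\in\mathcal L$ with $\lambda\ll\Lambda$. It prevents any of the others from reaching a steep endpoint. By minimality, no coordinate of $P$ can leave one either. Since every coordinate drifts or recurs, $P$ is empty.

Lemma 3 now shows that $\hat c=\operatorname{st}(\tilde c/\Lambda)$ is finite on the ranges after $s_0$, and that its potential $\Phi$ is nonincreasing.

*Motion is neutral at this scale.* If $\langle\hat c(y(s)),\bar u\rangle>0$ for a large $s$, convexity would give $\Phi\to+\infty$. So this pairing vanishes. By Eq. (4), $\hat c_a$ is then constant on the whole range of each drifting coordinate. Hence $\Phi$ is invariant along $\bar u$.

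Its sublevel sets are closed and convex, so recurrence makes $\Phi$ constant along the tail. Therefore $\langle\hat c(y),\dot y\rangle=0$ a.e.

*Only a bounded number of cuts can occur.* Fix a standard $\varepsilon>0$. Take as cells the maximal open intervals, within the current intervals, on which $\lfloor\hat c_a/\varepsilon\rfloor$ is constant. Give each cell the cost $b_a-b'_a+\varepsilon\Lambda\lfloor\hat c_a/\varepsilon\rfloor$. Jumps at cuts from earlier rounds are $\gg\Lambda$, as shown below.

By (A2), Lemma 2 applies on each compact time interval, with threshold $\varepsilon\Lambda$ and a fixed rescaling of $G$. Its bound $N$ is independent of $\varepsilon$ and of the round. Thus the variable costs $\hat c_a$ are step functions with at most $N$ pieces in total.

At least one jump is new. Otherwise $\hat c=\operatorname{st}(b'/\Lambda)$ would lie in both $V$ and $V^\perp$, contradicting $\Lambda\in\mathcal L$. Cutting at the new jumps gives the next natural unfolding.

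In the next round, the cost differences within intervals are $o(\Lambda)$. So is the projection $b'$, by neutrality. All the normalized costs are therefore $o(\Lambda)$, which justifies the statement about earlier cuts. The process ends after at most $N$ rounds. □

### 4.3 Dividing a window into classes

Let $I$ be a window of unlimited length. Let $1\le\ell_1\le\ell_2\le\cdots$ be internal 1-Lipschitz functions on $I$, indexed by the standard integers, each everywhere $o(|I|)$. Write $t\sim t'$ if

$$|t-t'|\le k\min_{[t,t']}\ell_k\quad\text{for some standard }k.$$

This is an equivalence relation with convex classes. Sets and functions are *invariant* if they respect these classes.

The class of $t$ is *forward unbounded* if $t'\sim t$ and $t'>t$ imply $t+2(t'-t)\sim t$. Otherwise it has a right endpoint, at a positive finite time of the shadow at some scale $\ell_k(t)$. The same applies backward.

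A class with two endpoints is called *bounded*. We identify it with a window having these endpoints in the shadow, and write $\bar u$ for the velocity of that window.

Part (b) of the next lemma adapts the proofs of the ergodic theorem by Kamae (1982) and by Katznelson and Weiss (1982).

**Lemma 5.**

(a) Given a null set, for a.e. $t$ it is null in every window containing $t$.

(b) Almost every class is either bounded, or unbounded in both directions. In the latter case, the averages of a bounded measurable $\phi$ over $[t,t']$ converge for a.e. $t$, as $t'$ runs through the class in either direction. The limit $\bar\phi$ is the conditional expectation of $\phi$ given the invariant sets. We write $\bar u$ for this limit when $\phi=\dot v$.

(c) $u(I)=\int_I\bar u$.

(d) For a.e. class and every $k$, there are times $t_1<t_2$ such that the windows $J_i=[t_i-2\ell_k(t_i),\,t_i+2\ell_k(t_i)]$ have the following property: every point of the box of $J_2$ is ahead of every point of the box of $J_1$ along $\bar u$. For a bounded class, the $t_i$ are its endpoints and the $J_i$ have infinitesimal relative length. For an unbounded class, the $J_i$ lie in the class.

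**Proof.** (a) Cover the set by internal sets of measure at most $4^{-i}$. By the Hardy–Littlewood maximal inequality, the points lying in a window where the $i$-th set has density above $2^{-i}$ have measure $O(2^{-i})$. Apply the Borel–Cantelli lemma.

(b) By (a), we may compute averages using an internal representative of $\phi$. On forward unbounded classes, the upper limit $\phi^*$ of the forward averages is measurable and invariant.

For an invariant union $\Omega$ of such classes, put $\psi=(\phi-\phi^*)1_\Omega+\varepsilon$. Almost every $t$ begins a window in which $\psi$ has positive average. Riesz's rising sun lemma, transferred to an internal representative of $\psi$, gives $\int\psi\ge0$. Thus $\int_\Omega\phi^*\le\int_\Omega\phi$.

Applying this also to $-\phi$ proves convergence and identifies the limit. The backward direction is the same.

If a class has exactly one endpoint $e$, the averages of $\phi(t)=\operatorname{st}\sin\log|t-e|$ do not converge. Such classes therefore form a null set.

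(c) By (b), only the bounded classes remain. Outside a set of measure $\varepsilon$, assign to each of their points $t$ a window that contains $t$, lies in its class, and covers all but a fraction $\varepsilon$ of the class. Windows of the form $[t-q\ell_k(t),t+q'\ell_k(t)]$ with rational $q,q'$ suffice, so the assignment can be made internal on an internal set.

A maximal internal disjoint subfamily covers the bounded classes up to measure $O(\varepsilon)$. On each member, the average of $\dot v$ is within $O(\varepsilon)$ of $\bar u$. Let $\varepsilon\to0$.

(d) At the endpoints of a bounded class, $\ell_k$ is negligible relative to the length of the class, since otherwise the class would extend further.

In an unbounded class, the mean of $\dot\ell_k$ is nonnegative forward and nonpositive backward, because $\ell_k>0$. It is therefore zero, so $\ell_k(t')/(t'-t)\to0$. Take $t_1$ far ahead of $t$, and $t_2=t+2(t_1-t)$. □

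Call an unbounded class a *line* if it equals $\{t':t'-t=O(\ell_k(t))\}$ for some $k$. Part (a) of the next lemma uses the convex hull of the future of a curve, a device of Manselli and Pucci (1991).

**Lemma 6.** The following hold for a.e. $t$ with unbounded class.

(a) If the class is a line, its shadow is recurrent.

(b) Otherwise, $\bar u$ is a nonnegative combination of velocities $u([t,t'])$ with $t'\sim t$ and $t'>t$.

**Proof.** The objects below are Borel functions of countably many standard parts of internal functions, namely rescaled positions, extrema of displacements, and ratios of cost differences at rational positions. They are therefore measurable.

(a) Argue successively for each natural unfolding $y$. Changing $t$ within its class only translates and rescales $y$.

Let $B$ be the cone of vectors $\xi\perp\bar u$ for which $\langle\xi,y\rangle$ is bounded above on a tail. It is invariant. For a rational vector $q$, let $\xi$ be its projection onto $\operatorname{span}B$. On the classes where $\xi\in B$, put

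$$h(s)=\sup_{s'\ge s}\langle\xi,y(s')\rangle.$$

This function is Lipschitz and nonincreasing, and $h(s)/s\to0$. Its derivative at $0$ is a bounded nonpositive function of $t$, with mean zero along the class. By Lemma 5(a) and (b), $h$ is constant for a.e. $t$.

These vectors $\xi$ are dense in the relative interior of $B$, so they determine the closed convex hull in Definition 4.

(b) It suffices to show that every invariant set of such classes with positive measure contains one of positive measure on which the claim holds a.e.

Within the given set, consider triples $(\Omega,V,\mathcal P)$. Here $\Omega$ is an invariant set of positive measure, $V(t)$ is an invariant measurable subspace of constant dimension, and $\mathcal P$ is an internal partition of $I$ into intervals, called blocks. We require that, for a.e. $t\in\Omega$, the block containing $t$ lies in its class and has velocity in $V(t)$.

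The unit steps with $V=\mathbb R^m$ give one such triple. Choose a triple with the least $\dim V$. Then $\bar u\in V$ a.e. on $\Omega$.

Let $W_k(t)$ consist of the velocities $u([t,t'])$, where $t'\sim t$ is a block endpoint and $t'-t\ge\ell_k(t)$. The class is not a line, so any fixed distance within it is $o(\ell_k(t))$ for large $k$. Hence $W_k(t)\subset V(t)$ for large $k$. For the same reason, the convex cone

$$B(t)=\bigcup_k\{\xi\in V(t):\langle\xi,\bar u\rangle\ge0\ \text{ and }\ \langle\xi,w\rangle\le0\text{ for all }w\in W_k(t)\}$$

is invariant. If $B=\{0\}$ a.e., the claim follows by separation in $V$.

Suppose instead that $B\ne\{0\}$ on a set of positive measure. Choose there an invariant measurable unit vector $\xi\in B$, by normalizing the first nonzero projection of a rational vector onto $\operatorname{span}B$ that lies in the relative interior of $B$.

Choose $k$ and an internal set $E$ of positive measure such that, for $t\in E$, the block of $t$ has length $o(\ell_k(t))$ and $\langle\xi,\cdot\rangle\le0$ on $W_k(t)$. Select points of $E$ successively: after $t_i$, take $t_{i+1}$ in the first block that starts beyond $t_i+\ell_k(t_i)$ and meets $E$. Coarsen $\mathcal P$ by keeping only the starting points of the selected blocks.

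On the invariant set where $\overline{1_E}>0$, the set $E$ recurs in both directions. So almost every new block there lies in its class. Its velocity $w$ lies in $V$ and in $W_k(t_i)$, and hence $\langle\xi,w\rangle\le0$.

The mean of these velocities is $\bar u$, and $\langle\xi,\bar u\rangle\ge0$. Thus $w\in V\cap\xi^\perp$ a.e., contradicting the minimality of $\dim V$. □

### 4.4 Proof of Proposition 2

**Step 1: velocities of neutral windows.** Let $|\gamma|\le\lambda$ a.e. on a window $J$. Suppose that the conclusions of Proposition 2 hold for all straight subwindows of length $o(|J|)$ on which $|\gamma|\le\lambda$ a.e. We show that

$$u(J)=u_0+\sum_{g\in G_2}\alpha_gg,\qquad u_0\in U(\lambda),\quad\alpha_g\ge0.\tag{5}$$

Here $G_2$ is a finite set, disjoint from $F$ and determined by $G_1$. Moreover, each $g$ with $\alpha_g>0$ is conformal to $u(J)$, and on the box of $J$ it satisfies

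$$\min\langle c,g\rangle\le\lambda,\qquad\max\langle c,g\rangle\ge-\lambda.\tag{6}$$

Apply conclusion (a) to the first and last thirds of a micro-window. By Eq. (3), the shadow of $J$ satisfies $\langle c(x),\dot x\rangle=O(\lambda)$ a.e. It satisfies (A2) by Lemma 1(b). Traversing the shadow back and forth therefore gives a periodic $\lambda$-admissible curve.

By Lemma 4, the maximal open intervals on which $\lfloor c_a/\lambda\rfloor$ is constant accumulate at only finitely many points. Give these cells the costs $\lambda\lfloor c_a/\lambda\rfloor$. Lemmas 1(b) and 2 bound their number in terms of $G_1$.

By conclusion (b), the times with $\dot x\in F$ contribute an element of $U(\lambda)$ to $u(J)$. Unfold the contribution of the other times into the cells. It lies in a subspace spanned by unfolded copies of vectors of $G_1$ with cost at most $\lambda$ in absolute value. Only finitely many such subspaces occur.

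Every vector in a subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree with it in sign (Rockafellar 1969). Rescale these finitely many vectors so that their true costs on the cells are at most $\lambda$ in absolute value, and fold them back. Put those in $F$ into $G_0$ and the others into $G_2$. This proves Eqs. (5) and (6).

**Step 2: induction on cost ranges.** Choose $C_0$ at least $2/|g_a|$ for all nonzero entries of all $g\in G_2$. If some variable cost oscillates by at most $C_0\lambda$ on a straight window, freeze it. Proposition 2 for that window then follows from the case $j-1$, after one more finite enlargement of $G_0$. This completes the definition of $G_0$.

For a window and $g\in G_2$, let $\sigma_g$ record which of the intervals $(-\infty,-\lambda)$, $[-\lambda,\lambda]$ and $(\lambda,\infty)$ contain values of $\langle c,g\rangle$ on the box. Take a counterexample $I$ to Proposition 2 with the least $\sum_g|\sigma_g|$.

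Call a subwindow *simple* if one of its sets $\sigma_g$ is smaller than for $I$. Define

$$\ell(t)=\max\big(1,\ \sup\{r:[t-r,t+r]\cap I\text{ is simple}\}\big).\tag{7}$$

This function is 1-Lipschitz. It is $o(|I|)$, because every subwindow of non-infinitesimal relative length is again a counterexample. Apply Lemma 5 with all $\ell_k=\ell$.

For a.e. $t$, Step 1 applies to every window that contains $t$ and lies in its class. Indeed, its relatively infinitesimal subwindows are simple or of limited length. Passing to a limit gives Eq. (5) for $\bar u$.

Suppose that $\alpha_g>0$ there. The windows $J_1,J_2$ of Lemma 5(d) are not simple, so each realizes all of $\sigma_g$. By Eq. (3), no value on the first box exceeds a value on the second. Hence $\sigma_g$ consists of a single interval, which is $[-\lambda,\lambda]$ by Eq. (6). Some variable cost then oscillates by at most $C_0\lambda$ on $I$, and this case has been settled.

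So $\bar u\in U(\lambda)$ a.e., and Lemma 5(c) gives $u(I)\in U(\lambda)$. Thus $I$ is not a counterexample. □

In particular, Eqs. (5) and (6) now hold for every window on which $|\gamma|\le\lambda$ a.e.

### 4.5 Proof of Proposition 1

**Step 1: a minimal counterexample.** Consider a counterexample $I$, with velocity $u$, together with a bound $\Lambda>0$ such that $\gamma\le\Lambda$ a.e.

For $g\in G_0\cup G_2$, let $\sigma_g\subset\{-,0,+\}$ now be the set of signs of $\langle c,g\rangle$ on the box of $I$. Let $H$ consist of the vectors $g$ that have a constant nonzero sign on that box and satisfy $\min|\langle c,g\rangle|\le\Lambda$ there. Choose $(I,\Lambda)$ to minimize $(\sum_g|\sigma_g|,\,|H|)$ lexicographically.

Call a subwindow *$k$-simple* if one of its sign sets is smaller than for $I$, or if on its box

$$\operatorname{osc}c_a\le k\min|\langle c,g\rangle|\quad\text{for some variable }a\text{ and some }g\in H.\tag{8}$$

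For standard $k$, no $k$-simple subwindow is a counterexample. In the first case this follows from minimality. In the second, Lemma 1(a) with $\mu=\min|\langle c,g\rangle|$ would lower the bound on the gains below $\mu$. That removes $g$ from $H$, again contradicting minimality.

Define $\ell_k$ by Eq. (7), using $k$-simple windows. As before, $\ell_k=o(|I|)$, so Lemmas 5 and 6 apply.

**Step 2: the mean movement of a class is improving.** For a.e. $t$, let $J$ be any window that contains $t$ and lies in its class. If the class is bounded, $J$ may also be the whole class.

The shadow $x$ of $J$ is $0$-admissible. Its micro-windows at interior times are $k$-simple for some $k$, or of limited length. Proposition 1 therefore holds on their last thirds, and Eq. (3) gives (A1). Lemma 1(a) followed by Lemma 1(b) gives (A2).

Put $w=u(J)$. We claim that

$$\langle c(x(0)+\varepsilon w),w\rangle\le0\quad\text{for some standard }\varepsilon\in(0,1).\tag{9}$$

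Otherwise, close the curve by the straight segment from $x(1)$ back to $x(0)$, and add $w$ to $G$. The resulting periodic curve is $0$-admissible, with $\langle c(x),\dot x\rangle<0$ on that segment. This contradicts Lemma 4.

For a bounded class, Eq. (9) applies with $w=\bar u$. For unbounded classes we obtain

$$\langle c(v(t)),\bar u\rangle\le0\quad\text{for a.e. }t.\tag{10}$$

If the class is not a line, Eq. (10) follows from Lemma 6(b) and Eqs. (3) and (9). If it is a line and Eq. (10) fails, then $\langle c(x(s)),\bar u\rangle>0$ on a tail of its shadow. This contradicts Lemmas 4 and 6(a).

**Step 3: no variable component is worsening.** Write $\bar u$ as in Eq. (5), with $\lambda=\Lambda$, passing to a limit if the class is unbounded. Let $\mu$ be the largest value of $|\langle c,g\rangle|$ for $g\in H\cap F$, or $0$ if there is no such $g$. Then $\langle c,\cdot\rangle=O(\mu)$ on standard vectors of $U(\Lambda)$.

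The windows $J_1,J_2$ of Lemma 5(d) are not $k$-simple. As in Section 4.4, each $g$ with $\alpha_g>0$ therefore has a single sign on the box of $I$. If that sign is nonzero, Eq. (6) shows that $g\in H$.

Suppose that one such $g$ has positive sign, and take a variable $a$ with $g_a\ne0$. By Eq. (9) or Eq. (10), there is a point $z$ in the box of $I$, ahead of the whole box of $J_1$, with $\langle c(z),\bar u\rangle\le0$.

Let $\omega$ be the oscillation of $c_a$ on $J_1$. Equation (3) gives $\langle c(z),g\rangle>|g_a|\omega$. Since Eq. (8) fails on $J_1$, we have $\mu\le\omega/k$. For the same reason, Eq. (3) gives $\langle c(z),g'\rangle\ge-\omega/k$ for every component $g'$ of negative sign. Hence

$$\langle c(z),\bar u\rangle>\big(\alpha_g|g_a|-C/k\big)\,\omega,$$

with $C$ independent of $k$. For large $k$ this is a contradiction.

So every $g$ with $\alpha_g>0$ satisfies $\langle c,g\rangle\le0$ on the whole box of $I$.

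**Step 4: averaging over the classes.** Suppose first that $\bar u\in F$ a.e. By Step 2, $\bar u$ lies a.e. in the convex set $\{w\in F:\langle c,w\rangle\le0\}$. In finite dimension, a convex set that contains an integrable random vector almost surely also contains its mean. So $\langle c,u\rangle\le0$, a contradiction.

Otherwise, integrating the decompositions of Step 3 gives

$$u=u_0+\sum_g\bar\alpha_gg,\qquad u_0\in U(\Lambda).$$

Here every $g$ is nonpositive on the box of $I$, and $\bar\alpha_g>0$ for some $g\notin F$.

Each point $z$ in the box of the second half of $I$ is ahead of the initial point along $u$. Therefore

$$0<\langle c(z),u\rangle\le O(\mu)+\bar\alpha_g\langle c(z),g\rangle.$$

It follows that $\mu>0$, and that $\langle c,g\rangle=O(\mu)$ on this box. Some variable cost thus oscillates by $O(\mu)$ there. By Eq. (8), the second half of $I$ is $k$-simple for a standard $k$. It is also a counterexample, which contradicts Step 1. □

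This completes the induction and the proof of Theorem 1.

## 5 Examples

**Example 1** (a one-day capacity reduction). The test network of Zhang et al. (2015) has 17 links with strictly increasing costs. Suppose that a temporary capacity reduction displaces each link flow by at most $\delta$ from UE. By Theorem 3, the subsequent continuous-time recovery swaps at most $K(17)\,\delta$ units of flow, whatever the reaction sensitivity.

**Example 2** (dependence on the network). Connect $r$ pairs of parallel links in series, where the $i$-th pair has constant costs $0$ and $2^i$. Each traveler can visit all $2^r$ routes in decreasing order of cost. Hence $K(2r)\ge2^r-1$. The example also shows that the linear order in $n$ or $Q$ cannot be improved.

**Example 3** (aggregate rationality is insufficient). On three parallel links with $c_a(v)=v$, let

$$f_k(t)=1+\frac{\cos(t+2\pi k/3)}{1+t},\qquad k=1,2,3.$$

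Then $\sum_kC_k\dot f_k<0$ at all times, as required of an RBAP, but the trajectory has infinite length. The pairwise condition in Eq. (2) therefore cannot be replaced by the decrease of the Beckmann potential.

## 6 Conclusions and future researches

### 6.1 Research conclusions

For separable nondecreasing costs, improving swaps cannot largely cancel one another. Their volume is bounded by a constant multiple of the net change in link flows plus the volume of disturbances, and the constant depends only on the number of links.

On a fixed network, this makes Rosenthal's finite improvement property linear in the number of travelers. For continuous costs, it gives finite total swapping and convergent route flows for every continuous-time pairwise swapping process, including PAP and NPSD.

### 6.2 Future researches

1. The proof is not quantitative. The growth of $K(m)$ beyond the exponential lower bound remains to be determined, and an explicit value would make the threshold in Theorem 4 computable.
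2. Theorem 4 covers only small reaction sensitivities. It does not describe the oscillating regimes of discrete-time NPSD.
3. Separability is used throughout. The examples of Bolte and Pauwels (2020) show that a convex potential alone is not enough, and it is open which link interactions can be allowed.
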